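\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Generalized Phragm\'en for Participatory Budgeting:\\ A Short Proof of Local Proportionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aziz, Lee, and Talmon proved that GPseq, their generalization of Phragm\'en's sequential rule to approval-based participatory budgeting, satisfies the proportionality axiom Local-BPJR-L. We give a short proof, valid for all positive costs and any tie breaking, which inspects one iteration of the rule and makes one estimate. The same viewpoint gives a short proof of their result that an exhaustive BPJR-L budget always exists.
\end{abstract}

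\section{Introduction}

\begin{quote}
``How can cities ensure that the results of their participatory budgeting process proportionally represents the preferences of the citizens?''---Brill et al.~\cite{BFLMP}.
\end{quote}

In participatory budgeting (PB), $n$ voters decide which items to fund, subject to a limit $L$ on the total cost. Proportionality asks that a group of voters with common interests should have a say over a part of the money that matches its size, namely $L/n$ per member.

Aziz, Lee, and Talmon~\cite{ALT} turned this idea into axioms for approval ballots. Their axiom BPJR-L can always be met, but meeting it is NP-hard. Their main result is that a relaxation, Local-BPJR-L, is met by a polynomial-time rule called GPseq. This rule spreads the cost of the selected items over the voters who approve them. In each iteration it adds, among the items that still fit, one that keeps the largest load on a voter as small as possible.

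The apparent difficulty in analyzing GPseq is that an item may be passed over for two reasons: it may create too large a load, or it may no longer fit within the limit. Our approach is to look at the rule only at the last moment when no load exceeds $L/n$. An item that keeps every load at most $L/n$ fits automatically, because the $n$ loads add up to the total cost. The second reason therefore needs no analysis of its own.

\paragraph{Contributions}
We prove from the definitions that GPseq satisfies Local-BPJR-L, for all positive costs and any tie breaking (Proposition~\ref{prop:main}). The proof uses no averaging over the voters outside the group, no redistribution of earlier loads, no case distinction, and no price system for the final budget. It yields the stronger guarantee known as PJR+ up to any project. As a by-product, a single exchange shows that exhaustive BPJR-L budgets exist (Proposition~\ref{prop:bpjr}). Our contribution lies in the proofs, and we do not claim these guarantees as new. Table~\ref{table:summary} compares the routes to the main result.

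\subsection{Related Work}

The closest argument is the original one~\cite[Proposition~6]{ALT}. Given a group with a justified claim to an unselected item, it locates the iteration at which that item stops fitting. It shows, by averaging over the voters outside the group, that some load then exceeds $L/n$. It next redistributes the group's loads to bound the effect of selecting the item instead. Finally it distinguishes two cases, the second of which returns to the earlier iteration at which the largest load first exceeds $L/n$. We take our choice of iteration from that second case, and show that this iteration alone suffices.

For unit costs, GPseq is the maximin support method of S\'anchez-Fern\'andez et al.~\cite{MMS}. Their proof that it satisfies proportional justified representation (PJR) also averages over the outside voters, and it invokes a structural theorem on optimal support distributions. Brill et al.~\cite{BFJL} prove PJR for the classical sequential rule of Phragm\'en, in which earlier loads are never redistributed.

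A second route goes through \emph{price systems}, introduced by Peters and Skowron~\cite{PS} and carried over to PB in~\cite{PPS,LCG}. Brill et al.~\cite{BFLMP} construct, for the outcomes of the Phragm\'en and maximin support rules, price systems in which the voters' total endowment exceeds~$L$. From such systems they derive PJR up to any project, which generalizes the result of Aziz, Lee, and Talmon (see the survey~\cite{RSM}). Their work also covers measures of satisfaction other than cost, which we do not treat. This route has to choose an endowment for the final outcome and verify a condition on the leftover money before the proportionality argument begins. We keep the endowment at $L/n$ per voter and need no such preparation.

Our one estimate, a count of what a group has left to spend, is standard. It is how Peters and Skowron~\cite{PS} derive PJR from priceability, and the same accounting underlies the expanding approvals rule of Aziz and Lee~\cite{AL}. The inequality that we obtain is the representation condition in Aziz and Lee's Inclusion PSC for approval ballots. Brill and Peters~\cite{BP23} call it PJR+ up to any project and note that it can be derived from priceability. We borrow the notion of an affordable set from Brill and Peters~\cite{BP24}, who define it for committees.

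\begin{table}[t]
\centering\small
\begin{tabularx}{\textwidth}{@{}lX@{}}
\toprule
Proof & Steps \\
\midrule
Aziz et al.~\cite{ALT} & Find the iteration at which the item stops fitting; average over outside voters; redistribute the group's loads; in one of two cases, repeat the last step at an earlier iteration. \\[3pt]
Brill et al.~\cite{BFLMP} & Construct and verify a price system for the outcome with total endowment above $L$; count what the group has left. \\[3pt]
This paper & At the last affordable set of the run, count what the group has left. \\
\bottomrule
\end{tabularx}
\caption{Three routes to Local-BPJR-L.}
\label{table:summary}
\end{table}

\section{Preliminaries}

An instance consists of a finite set $C$ of items with costs $w(c)>0$, a limit $L>0$, and voters $V=\{1,\dots,n\}$ with approval ballots $A_i\subseteq C$. (The normalization $\min_c w(c)=1$ of~\cite{ALT} will not be needed.) For $T\subseteq C$ and $V'\subseteq V$ we write
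\[
w(T)=\sum_{c\in T}w(c)\qquad\text{and}\qquad A(V')=\bigcup_{i\in V'}A_i .
\]
A \emph{budget} $W\subseteq C$ is \emph{feasible} if $w(W)\le L$. It is \emph{exhaustive} if $w(W)+w(c)>L$ for every $c\notin W$.

\begin{definition}[Spreads and affordability]
A \emph{spread} of $T\subseteq C$ is a family of numbers $x_{c,i}\ge0$, for $c\in T$ and $i\in V$, such that $\sum_{i\in V}x_{c,i}=w(c)$ for each $c\in T$, and $x_{c,i}=0$ whenever $c\notin A_i$. The \emph{load} of voter $i$ is $x_i=\sum_{c\in T}x_{c,i}$. We let $s(T)$ be the minimum of $\max_i x_i$ over all spreads of $T$, with $s(T)=\infty$ if there is none. The set $T$ is \emph{affordable} if $s(T)\le L/n$.
\end{definition}

The minimum is attained when a spread exists, as the spreads form a compact set. The empty set is affordable. Since the $n$ loads of a spread of $T$ sum to $w(T)$,
\begin{equation}\label{eq:feasible}
\text{every affordable set is feasible.}
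\end{equation}

\section{Proportionality Guarantees for PB}

We treat Local-BPJR-L and BPJR-L in turn. For the first we consider the last affordable set that GPseq visits, and for the second an affordable set of maximum cost.

\subsection{Local-BPJR}

The following axiom and rule are those of~\cite{ALT}.

\begin{definition}[Local-BPJR-L]\label{def:local}
A budget $W$ \emph{violates Local-BPJR-L} if there are a number $\ell\in[1,L]$, a group $V'\subseteq V$ with $|V'|\ge \ell n/L$, and a set $W''\supsetneq W\cap A(V')$ such that $W''$ is a most expensive member of
\[
\Big\{C'\subseteq \bigcap_{i\in V'}A_i \;:\; w(C')\le \ell\Big\}.
\]
Otherwise $W$ \emph{satisfies Local-BPJR-L}.
\end{definition}

\begin{definition}[GPseq]
An item $c\notin T$ is \emph{eligible at $T$} if some voter approves it and $T\cup\{c\}$ is feasible. \emph{GPseq} starts with $T=\emptyset$. While an eligible item exists, it adds to $T$ an eligible item $c$ that minimizes $s(T\cup\{c\})$, breaking ties arbitrarily. It then outputs $T$.
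\end{definition}

The output of GPseq need not be affordable, as an instance from~\cite{ALT} shows.

\begin{example}\label{ex}
Let items $a,b,c,d$ cost $2,\frac32,\frac32,1$, respectively, and let $L=3$. Four voters approve $\{a,b\}$ and two approve $\{c\}$, so $L/n=\frac12$. The affordable sets are $\emptyset$, $\{a\}$, and $\{b\}$. GPseq visits $\emptyset$, $\{b\}$, and $\{b,c\}$, at which $s$ equals $0$, $\frac38$, and $\frac34$. The proof below looks only at $\{b\}$.
\end{example}

We state the main result so that it also covers any post-processing which adds items to the output.

\begin{proposition}\label{prop:main}
Let $W$ be an output of GPseq, or any feasible budget containing one. For every nonempty group $V'\subseteq V$ and every item $c\notin W$ approved by all voters in $V'$,
\begin{equation}\label{eq:main}
w\big(W\cap A(V')\big)+w(c)>|V'|\,\frac{L}{n}.
\end{equation}
In particular, $W$ satisfies Local-BPJR-L.
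\end{proposition}

\begin{proof}
Let $T\subseteq W$ be the last affordable set that GPseq visits; there is one, as the run starts at $\emptyset$. Fix a spread of $T$ with all loads $x_i\le L/n$, and suppose that \eqref{eq:main} fails. The voters in $V'$ carry load only for items in $W\cap A(V')$, so
\[
\sum_{i\in V'}\Big(\frac Ln-x_i\Big)\;\ge\;|V'|\,\frac Ln-w\big(W\cap A(V')\big)\;\ge\;w(c).
\]
Divide the cost of $c$ among the voters in $V'$ in proportion to the nonnegative numbers $L/n-x_i$. No load rises above $L/n$, so $T\cup\{c\}$ is affordable, and by \eqref{eq:feasible} the item $c$ is eligible at $T$. Hence GPseq does not stop at $T$, and the item $c'$ that it adds has $s(T\cup\{c'\})\le s(T\cup\{c\})\le L/n$. This contradicts the choice of $T$ and proves \eqref{eq:main}.

Now suppose that $\ell$, $V'$, and $W''$ witness a violation of Local-BPJR-L, and pick $c\in W''$ outside $W\cap A(V')$. The group $V'$ is nonempty and all its voters approve $c$, so $c\notin W$. But $w(W\cap A(V'))+w(c)\le w(W'')\le\ell\le|V'|L/n$, contrary to \eqref{eq:main}.
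\end{proof}

\paragraph{Tie breaking and stopping}
The proof uses just one property of the rule's choices: whenever adding some item would give an affordable set, the rule adds an item that gives an affordable set. Thus tie breaking is irrelevant. The proof also applies to the variant that minimizes $s(T\cup\{c\})$ over all unselected approved items and halts as soon as a minimizer does not fit. Indeed, if some $T\cup\{c\}$ is affordable, then every minimizer gives an affordable set, and so fits by \eqref{eq:feasible}.

\subsection{BPJR}

Aziz, Lee, and Talmon~\cite[Proposition~2]{ALT} also show, by analyzing a greedy procedure over bundles of items, that the following stronger axiom can always be met. A related procedure, the Greedy Cohesive Rule, gives another proof~\cite{PPS,BFLMP}. Affordable sets let us replace the procedure by an extremal choice.

\begin{definition}[BPJR-L]
A budget $W$ \emph{violates BPJR-L} if there are a number $\ell\in[1,L]$, a group $V'\subseteq V$ with $|V'|\ge\ell n/L$ and $w(\bigcap_{i\in V'}A_i)\ge\ell$, and a set $C'\subseteq\bigcap_{i\in V'}A_i$ such that
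\[
w\big(W\cap A(V')\big)<w(C')\le|V'|\,\frac Ln .
\]
Otherwise $W$ \emph{satisfies BPJR-L}.
\end{definition}

\begin{proposition}\label{prop:bpjr}
Let $T$ be an affordable set of maximum cost. Every feasible budget $W\supseteq T$ satisfies BPJR-L. In particular, every instance has a feasible and exhaustive budget satisfying BPJR-L.
\end{proposition}

\begin{proof}
Let $V'$ be a nonempty group, and let $C'\subseteq\bigcap_{i\in V'}A_i$ have $w(C')\le|V'|L/n$. Take a spread of $T$ with all loads at most $L/n$, and delete the items in $A(V')$. The voters in $V'$ now have no load, so they can share each item of $C'$ equally without exceeding $L/n$. Thus the disjoint union $(T\setminus A(V'))\cup C'$ is affordable. It costs no more than $T$, which means that
\[
w(C')\le w\big(T\cap A(V')\big)\le w\big(W\cap A(V')\big).
\]
So $W$ satisfies BPJR-L. Finally, $T$ is feasible by \eqref{eq:feasible}, and any inclusion-maximal feasible superset of $T$ is exhaustive.
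\end{proof}

\begin{remark}
In Example~\ref{ex} the affordable set of maximum cost is $\{a\}$, and it extends to the exhaustive BPJR-L budget $\{a,d\}$. GPseq instead passes through $\{b\}$, which is only inclusion-maximal among the affordable sets. As noted in~\cite{ALT}, its output violates BPJR-L: the first four voters can pay for $a$, of cost $2$, but receive only $b$, of cost $\frac32$.
\end{remark}

\section{Conclusions}

GPseq keeps every load at most $L/n$ for as long as it can. At the last set for which it does so, no group has enough left of its share to pay for a further item that all its members approve, and this gives Local-BPJR-L. The items selected afterwards play no part in the guarantee. One may therefore stop the rule at its last affordable set and spend the remaining money according to any other objective, without losing Local-BPJR-L.

\begin{thebibliography}{99}\small

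\bibitem{AL} H.~Aziz and B.~E. Lee. Proportionally representative participatory budgeting with ordinal preferences. In \emph{AAAI}, 2021. arXiv:1911.00864.

\bibitem{ALT} H.~Aziz, B.~E. Lee, and N.~Talmon. Proportionally representative participatory budgeting: Axioms and algorithms. In \emph{AAMAS}, 2018. arXiv:1711.08226. Proposition numbers refer to the arXiv version.

\bibitem{BFLMP} M.~Brill, S.~Forster, M.~Lackner, J.~Maly, and J.~Peters. Proportionality in approval-based participatory budgeting. In \emph{AAAI}, 2023. arXiv:2302.03672.

\bibitem{BFJL} M.~Brill, R.~Freeman, S.~Janson, and M.~Lackner. Phragm\'en's voting methods and justified representation. In \emph{AAAI}, 2017. Full version: arXiv:2102.12305.

\bibitem{BP23} M.~Brill and J.~Peters. Robust and verifiable proportionality axioms for multiwinner voting. In \emph{EC}, 2023. arXiv:2302.01989.

\bibitem{BP24} M.~Brill and J.~Peters. Completing priceable committees: Utilitarian and representation guarantees for proportional multiwinner voting. In \emph{AAAI}, 2024. arXiv:2312.08187.

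\bibitem{LCG} M.~Los, Z.~Christoff, and D.~Grossi. Proportional budget allocations: Towards a systematization. In \emph{IJCAI}, pages 398--404, 2022. arXiv:2203.12324.

\bibitem{PPS} D.~Peters, G.~Pierczy\'nski, and P.~Skowron. Proportional participatory budgeting with additive utilities. In \emph{NeurIPS}, 2021. arXiv:2008.13276.

\bibitem{PS} D.~Peters and P.~Skowron. Proportionality and the limits of welfarism. In \emph{EC}, 2020. arXiv:1911.11747.

\bibitem{RSM} S.~Rey, F.~Schmidt, and J.~Maly. The (computational) social choice take on indivisible participatory budgeting. arXiv:2303.00621.

\bibitem{MMS} L.~S\'anchez-Fern\'andez, N.~Fern\'andez Garc\'ia, J.~A. Fisteus, and M.~Brill. The maximin support method: An extension of the D'Hondt method to approval-based multiwinner elections. arXiv:1609.05370.

\end{thebibliography}

\end{document}
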